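# Cycles and chaos in the parallel dynamics of disordered Ising spin systems on finitely connected random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which macroscopic laws can be generated by Ising spins with independent, identically distributed bonds and parallel dynamics on a finitely connected random graph, in which a fraction $\epsilon$ of the bonds is reciprocated. At $\epsilon=1$ the magnetization obeys $m(t+2)-m(t)\to0$. We prove that for every $\epsilon<1$ it can follow an arbitrary continuous map $f$ of $[-1,1]$. For a suitable connectivity, bond distribution, temperature and constant field, and an explicit interval of initial magnetizations, $m(t+2)$ stays within any prescribed tolerance of $f(m(t))$ at all odd times. With $N$ spins this lasts for a time exponential in $N$. The same holds in zero field after an affine rescaling of $m$. Two bond values (three in zero field) suffice for topological chaos. In a field, the construction works at temperatures of order $(1-\epsilon)\langle|J|\rangle$, and an entropy inequality shows that this order is optimal.

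## 1. Introduction

The dynamics of disordered spins on finitely connected graphs is described by probabilities of single-spin paths. Hatchett *et al* [1] derived a closed equation for these, for parallel dynamics on Poissonian graphs with any connectivity symmetry $\epsilon$, extending the solution for asymmetric dilution [2]. Their equation has since been generalized to other degree distributions [3], recast as a dynamic cavity method [4, 5], used to compute stationary states [6], and carried over to continuous time [7].

Much less is known about its solutions at large times. At $\epsilon=1$, detailed balance leaves room only for stationarity or period two [8, 9]. For $\epsilon<1$, the theory and simulations of [1] also found a macroscopic stationary state. This is plausible, since the model has one species of spin, a monotone update rule, and pair bonds that carry no structure. Known examples of macroscopic chaos give up one of these features. They use non-monotonic units [10, 11], nonlinear interactions [12], or several populations [13, 14]. The closest to our setting is [13], where chaos is found for two mean-field Ising communities, and where it is noted that a single mean-field community with pair interactions has period at most two.

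In this paper we ask what the magnetization in the model of [1] can do when the bond distribution is arbitrary. For every $\epsilon<1$, its evolution over two time steps can approximate any continuous map, uniformly in time (Theorem 3). This requires a large connectivity, a tuned bond distribution and suitable initial magnetizations, and in zero field the map acts on a small window of magnetizations. Cycles of every even length and topological chaos follow (Corollary 4). Conversely, the mean square of $m(t+2)-m(t)$ is at most $4(1-\epsilon)\beta\langle|J|\rangle$ (Theorem 1), and the construction in a field attains this temperature scale. We know of no earlier example of macroscopic behaviour beyond period two with independent bonds in this model, even at $\epsilon=0$.

The main difficulty is the retarded self-interaction. For $\epsilon$ close to one almost all bonds are reciprocal, and they create very long memories. We control these on the finite graph, with estimates that hold for all spin configurations at once.

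## 2. Model definitions

There are $N$ spins $\sigma_i=\pm1$. Independently for each pair $i<j$, the variable $c_{ij}$ is $1$ with probability $c/N$ and $0$ otherwise. With probability $\epsilon$ we set $c_{ji}=c_{ij}$, and otherwise $c_{ji}$ is drawn independently from the same law. The bonds $J_{ij}=J_{ji}$ are independent and identically distributed, with $\langle|J|\rangle<\infty$. If $c_{ij}=1$, site $i$ receives an *input* from $j$. The bond is *reciprocal* if also $c_{ji}=1$, and *one-way* otherwise.

Write $K_{ij}=\beta J_{ij}/c$, where $\beta=1/T$. In a constant field $\theta$, parallel Glauber dynamics reads

$$
\sigma_i(t+1)=\operatorname{sgn}[H_i(t)-\xi_i(t)],\qquad H_i(t)=\beta\theta+\sum_{j\ne i}c_{ij}K_{ij}\sigma_j(t),
\tag{1}
$$

with independent noise variables satisfying $\mathbb P(\xi<z)=\frac12(1+\tanh z)$. The initial spins are independent with mean $m_0$. We specify a model through the measure $\nu$, equal to $c$ times the law of $K$. Thus $c$ is the total mass of $\nu$, and $\int|K|\,d\nu=\beta\langle|J|\rangle$.

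The *density* of a collection is its size divided by $N$, and *whp* means with probability tending to one as $N\to\infty$. We use the standard local convergence of the graph [15]: the density of sites with a given finite neighbourhood converges in probability to the probability of that neighbourhood in a Poisson Galton–Watson tree. In this tree, reciprocal bonds have intensity $\epsilon\nu$, and incoming and outgoing one-way bonds each have intensity $(1-\epsilon)\nu$.

The spin $\sigma_i(t)$ depends only on a ball of radius $t$. Hence $m_N(t)=N^{-1}\sum_i\sigma_i(t)$ converges in probability to a number $m(t)$, which is continuous in $m_0$. This is the magnetization of the single-spin path measure of [1].

## 3. Entropy balance

We first bound the departure from period two. The argument is the usual entropy production calculation, combined with Pinsker's inequality.

**Theorem 1.** *For every model, every $m_0$ and every $M\ge1$,*

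$$
\sum_{t=0}^{M-1}[m(t+2)-m(t)]^2\le 4M(1-\epsilon)\beta\langle|J|\rangle+4\log2+4\beta\langle|J|\rangle+8\beta|\theta| .
\tag{2}
$$

*In particular, $m(t+2)-m(t)\to0$ when $\epsilon=1$.*

*Proof.* Fix the disorder and put $\mathsf K=(c_{ij}K_{ij})$. Let $\sigma,\sigma',\sigma''$ be the states at times $t,t+1,t+2$, let $W$ be the transition kernel, and let $S$ denote Shannon entropy. Let $\mathcal D_t$ be the mean relative entropy of the law of $\sigma$ given $\sigma'$ with respect to $W(\cdot|\sigma')$. Since $S(\sigma''|\sigma')=-\langle\log W(\sigma''|\sigma')\rangle$,

$$
\begin{aligned}
\mathcal D_t&=S(\sigma',\sigma'')-S(\sigma,\sigma')+\langle(\sigma''-\sigma)\cdot H(t+1)\rangle\\
&=\Psi_{t+1}-\Psi_t+\langle\sigma'\cdot(\mathsf K-\mathsf K^{\rm T})\sigma\rangle,
\end{aligned}
$$

where $\Psi_t=S(\sigma,\sigma')+\langle\sigma'\cdot\mathsf K\sigma+\beta\theta\sum_i(\sigma_i+\sigma_i')\rangle$.

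The measure $W(\cdot|\sigma')$ is a product, so the relative entropy is at least the sum of the single-site relative entropies. Pinsker's and Jensen's inequalities then give

$$
\mathcal D_t\ge\tfrac12\sum_i\langle\sigma_i''-\sigma_i\rangle^2\ge\tfrac N2\langle m_N(t+2)-m_N(t)\rangle^2 .
$$

We also have $\Psi_M-\Psi_0\le2N\log2+2\sum_{ij}|\mathsf K_{ij}|+4N\beta|\theta|$. The disorder averages of $\sum_{ij}|\mathsf K_{ij}|$ and $\sum_{ij}|\mathsf K_{ij}-\mathsf K_{ji}|$ are at most $N\beta\langle|J|\rangle$ and $2N(1-\epsilon)\beta\langle|J|\rangle$. Sum over $t$, average over the disorder using Jensen's inequality, and let $N\to\infty$. ∎

## 4. Fully asymmetric connectivity

### 4.1. Models that settle

For $\epsilon=0$ the theory closes on the magnetization [1]:

$$
m(t+1)=F(m(t)),\qquad F(m)=\Big\langle\tanh\Big(\beta\theta+\sum_{\ell\le k}K_\ell\sigma_\ell\Big)\Big\rangle .
$$

Here $k$ is Poissonian with mean $c$, and the $\sigma_\ell$ are independent with mean $m$. Each term $K_\ell\sigma_\ell$ is a mixture of $K$ and $-K$. If one of these stochastically dominates the other, then $F$ is monotone, so $m(2t)$ and $m(2t+1)$ converge. This covers the $\pm J$ and Gaussian models of [1], and explains why nothing more complicated appears there.

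### 4.2. A mechanism for arbitrary maps

This subsection is an informal guide and is not used in the proofs.

Take very many weak negative bonds of total strength $-g$, with $g$ large, and set $\beta\theta=g-C$. Together these act as a uniform field $h=g(1-m)-C$. Add a density $\mu_u/g$ of strong one-way bonds of strength $gu$, for finitely many $u>0$.

Suppose $m(t)=1-v$, with $v>0$ of order one. Then $h$ is of order $g$, and almost every spin becomes positive. The exceptions receive a bond with $u>v$ from a negative spin, and have density $v\,\mu(u>v)/2g$. At the next step the weak bonds magnify this small deficit:

$$
m(t+2)\approx\tanh[v\,\mu(u>v)-C].
\tag{3}
$$

The factor $v$ increases, while the tail $\mu(u>v)$ is an arbitrary decreasing function. For large $C$, the argument of the $\tanh$ can therefore approximate any smooth function of $v$. A similar combination of weak memory and steep negative feedback drives the chaotic neuron of [16].

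## 5. Arbitrary connectivity symmetry

### 5.1. The reduced theory

Fix $\epsilon<1$, a constant $C>0$, and a finitely supported positive measure $\mu=\sum_u\mu_u\delta_u$ on $(0,3]$ of total mass $\alpha$. We define two families of models. Each has a *main parameter*, $\Lambda$ or $\lambda$, and a further parameter $n$.

**Family I (constant field).** Put $g=\Lambda/(1-\epsilon)$, $q=0$, $p=1$, $G=g$, and

$$
\beta\theta=g-C,\qquad \nu=n\,\delta_{-g/n}+\Lambda^{-1}\sum_u\mu_u\delta_{gu}.
$$

**Family II (zero field).** Put

$$
q=e^{-\lambda-\alpha},\quad p=\lambda q,\quad g=\frac{120}{(1-\epsilon)\lambda^6q^2},\quad G=gp,\quad B=g(1-2q)-C,
$$

$$
\theta=0,\qquad \nu=n\,\delta_{-g/n}+\lambda\,\delta_B+\sum_u\mu_u\delta_{4B+Gu}.
$$

In both families, the bonds $-g/n$ are called *weak* and the others *strong*. We write

$$
v(t)=\frac{1-2q-m_N(t)}p,\qquad h(t)=Gv(t)-C,
$$

and use the initial magnetizations

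$$
m_0=1-2q-(C+h_0)/g,\qquad h_0\in[-C,C].
\tag{4}
$$

**Proposition 2.** *Let $\eta>0$. In either family, take the main parameter large enough, and then $n$ large enough. There is $a>0$ such that, for each initial magnetization (4), whp $|h(0)-h_0|\le\eta$ and, for all odd $t\le e^{aN}$,*

$$
|v(t)-1+\tanh h(t-1)|\le\eta,
\tag{5}
$$

$$
v(t)\,\mu\big(u>v(t)+\eta\big)-\eta\;\le\;h(t+1)+C\;\le\;v(t)\,\mu\big(u>v(t)-\eta\big)+\eta .
\tag{6}
$$

*In family I the required size of $\Lambda$ does not depend on $\epsilon$.*

We draw the consequences first, and prove the proposition in sections 5.3–5.5.

### 5.2. Arbitrary maps, cycles and chaos

**Theorem 3.** *Let $f:[-1,1]\to[-1,1]$ be continuous and $0<\eta<1$. There is a constant $\Lambda_0=\Lambda_0(f,\eta)$ such that the following hold for every $\epsilon\in[0,1)$.*

*(i) There are a model with finitely many bond values, a constant field and $(1-\epsilon)\beta\langle|J|\rangle\le\Lambda_0$, and an interval $I$ of initial magnetizations, such that for all $m_0\in I$*

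$$
|m(t+2)-f(m(t))|\le\eta\qquad\text{for all odd }t .
\tag{7}
$$

*As $m_0$ ranges over $I$, $m(1)$ takes every value in $[-1+\eta,1-\eta]$. Moreover, there is $a>0$ such that for each $m_0\in I$, whp $m_N$ satisfies (7) for all odd $t\le e^{aN}$.*

*(ii) The same holds in zero field, without the bound on $\beta\langle|J|\rangle$, if in the conclusions $m$ is replaced by $(m-m_*)/p$ for suitable constants $m_*$ and $p>0$.*

*Proof.* Put $x=1-v$. In family I this is $m_N$, and in family II it is $(m_N-m_*)/p$ with $m_*=1-2q-p$. Let $I$ be the interval (4).

Choose a polynomial $\psi$ with $|\tanh\psi-f|\le\eta/2$ on $[-1,1]$. With supremum norms on this interval, choose $C>1+\|\psi\|+2\|\psi'\|$ such that $\tanh C>1-\eta/2$. Then

$$
A(v)=\frac{C+\psi(1-v)}v
$$

is positive and decreasing on $(0,2]$. Let $\gamma_0=\frac12(1-\tanh C)$. Approximating $A$ by a decreasing step function, with the remaining mass $A(2)$ placed at $u=3$, we obtain $\mu$ and $0<\eta'\le\min(\gamma_0/2,\eta/12)$ such that

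$$
|\mu(u>v\pm\eta')-A(v)|\le\eta/8\qquad\text{for }v\in[\gamma_0,2].
$$

Apply Proposition 2 with tolerance $\eta'$. It gives $|x(1)-\tanh h_0|\le2\eta'$, so $v(1)\in[\gamma_0,2]$. If $t$ is odd and $v(t)\in[\gamma_0,2]$, then (6) gives $|h(t+1)-\psi(x(t))|\le\eta/3$, and in particular $|h(t+1)|\le C$. By (5), $v(t+2)\in[\gamma_0,2]$ and

$$
|x(t+2)-f(x(t))|\le\eta/2+\eta/3+\eta'\le\eta .
$$

Induction proves the statement for finite $N$, and $N\to\infty$ gives (7). The range of $x(1)$ follows from its values at $h_0=\pm C$ and continuity. Finally, in family I we have $\beta\langle|J|\rangle\le g(1+3\alpha/\Lambda)$, so $\Lambda_0=\Lambda+3\alpha$ suffices. ∎

**Corollary 4.** *For every $\epsilon<1$, the following hold both in a constant field and in zero field.*

*(i) For each $\ell\ge1$ there are a model and $\ell$ disjoint closed intervals that $m(1),m(3),m(5),\dots$ visit in cyclic order forever, for an open interval of initial magnetizations.*

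*(ii) There are a model with only two bond values (three in zero field) and disjoint closed intervals $I_0,I_1$ with this property: for every binary sequence $(s_k)_{k\ge0}$, some initial magnetization gives $m(2k+1)\in I_{s_k}$ for all $k$.*

*Proof.* (i) Take distinct points $x_1,\dots,x_\ell\in(-1,1)$ and a small $\eta$. Apply Theorem 3 to a map equal to $x_{k+1}$ on $[x_k-\eta,x_k+\eta]$, with indices modulo $\ell$.

(ii) Use Proposition 2 with $\mu=8\delta_1$, $C=4$ and $\eta=1/100$. In the limit $N\to\infty$, (5) and (6) hold for all odd $t$ with $2\eta$ in place of $\eta$. At $v(t)=\frac14,\frac34,\frac78,\frac32$, they put $h(t+1)$ within $2\eta$ of $-2,2,3,-4$ respectively. Hence

$$
v(t)\in\{\tfrac14,\tfrac32\}\ \Rightarrow\ v(t+2)>\tfrac32,\qquad v(t)\in\{\tfrac34,\tfrac78\}\ \Rightarrow\ v(t+2)<\tfrac14 .
\tag{8}
$$

In the variable $v$, take $I_0=[\frac14,\frac34]$ and $I_1=[\frac78,\frac32]$.

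Suppose that on a closed interval of initial magnetizations, $v(2k+1)$ takes values both below $\frac14$ and above $\frac32$. For $k=0$ this holds on the interval (4). By continuity, $v(2k+1)$ maps some closed subinterval onto $I_{s_k}$. By (8), the supposition holds for $k+1$ on that subinterval. The nested subintervals have a common point. ∎

The temperature scale in Theorem 3(i) is optimal. Take $\ell=2$, $x_{1,2}=\pm\frac12$ and $\eta=\frac14$ in the proof of Corollary 4(i). Then $|m(t+2)-m(t)|\ge\frac12$ at all odd times, with $(1-\epsilon)\beta\langle|J|\rangle$ bounded uniformly in $\epsilon$. By Theorem 1, any such oscillation requires $(1-\epsilon)\beta\langle|J|\rangle\ge1/32$.

### 5.3. Proof of Proposition 2: common part

Set $h_*=C+2\alpha+1$ and $\gamma=\frac12(1-\tanh h_*)$. We may assume $\eta\le\gamma$.

We choose parameters in this order: the main parameter, a small auxiliary tolerance $\omega$, then $n$, then $a$, and finally $N\to\infty$. The symbols $O$ and $o$ refer to the main parameter tending to infinity. They are uniform in $t$ and $h_0$, and in family I also in $\epsilon$. In both families $e^{-\gamma G}=o(1/g)$, and we take $\omega\le g^{-2}$.

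We need three tools. The first, proved in appendix A, replaces the weak bonds by a uniform field.

**Lemma 5.** *For $n$ large, whp the following holds for every configuration $\sigma$. At all but a density $\omega$ of sites, the total weak input is within $\omega$ of $-gN^{-1}\sum_j\sigma_j$.*

We call the exceptional sites *deviant*. They may change with time.

The second tool is Hoeffding's inequality. If a set $\mathcal A(t)$ of sites is determined by the graph and the history up to time $t$, then

$$
\Big|\sum_{i\in \mathcal A(t)}[\sigma_i(t+1)-\tanh H_i(t)]\Big|\le\omega N
\tag{9}
$$

except with probability $2e^{-\omega^2N/2}$. We use a bounded number of such sets at each time. For small $a$, whp (9) therefore holds for all of them and all $t\le e^{aN}$. In particular, call a local field *decisive* if its modulus is at least $\gamma G/2$. Decisive fields dictate the next spin value, except at a density $o(1/g)$ of sites.

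The third tool, proved in appendix B, controls the memory of reciprocal clusters. Consider disjoint sets of at most $L$ sites, called *cells*, chosen as a function of the graph and $\sigma(0)$. Each cell is spanned by a tree of positive reciprocal bonds, and all its spins are positive at time $0$. Attach to each of its sites numbers $b_i(t)$ that depend on $t$ only through its parity. A cell is *disturbed* at time $t$ if, at one of its sites, the part of $H_i(t)$ not due to the tree bonds is less than $b_i(t)$. Let $\rho(t)$ be the density of disturbed cells, with $\rho(t)=0$ for $t<0$.

**Lemma 6.** *Suppose that for every site $i$ of every cell:*

- *$b_i(t)-\sum_jK_{ij}\ge-R$ for all $t$, where the sum is over tree bonds;*
- *$\sigma_i=-1$ has probability at most $\pi$ in the Ising measure on the tree with couplings $K$, fields $b_j(1)$ at even distance from $i$, and fields $b_j(0)$ at odd distance.*

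*Let $\tau$ satisfy $[1-(1+e^{2R})^{-L}]^\tau\le g^{-2}$. Then for small $a$, whp at all even $t\le e^{aN}+1$, the density of negative spins in cells is at most*

$$
\pi+2g^{-2}+L\sum_{s=t-\tau}^{t-1}\rho(s).
$$

On the event that these estimates hold, the proof is a deterministic induction on odd $t$. The hypothesis is that $|h(s)|\le h_*$ at even $s<t$ and $v(s)\in[\gamma,2]$ at odd $s<t$. It holds at $t=1$ by the law of large numbers. In each family we shall verify two statements.

**(a)** At time $t$, the density of negative spins is $q+\frac p2[1-\tanh h(t-1)]+o(p)$.

This gives (5), and hence $v(t)\in[\gamma,2]$, which may be used in the second statement.

**(b)** For each atom $u$ there is a fixed collection of *$u$-pairs*, of density $(1+o(1))\mu_u/g$. Each consists of a *leader* and a *follower*, and all the pairs are disjoint. Outside a set of density $o(1/g)$, and up to an error $\omega$:

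- the leader has local field $h(t-1)$ at time $t-1$;
- at time $t$, the follower has local field $h(t)-Gu$ if its leader is negative, and a decisive positive field otherwise.

At time $t+1$, the negative spins that are not followers have density $q+o(1/g)$.

To deduce (6), apply (9) to the leaders of the $u$-pairs. A fraction $v(t)/2+o(1)$ of them is negative at time $t$. Then apply (9) to the followers of these negative leaders. Since $h+C$ equals $2g$ times the excess of the density of negative spins over $q$, we obtain

$$
h(t+1)+C=v(t)\sum_u\mu_u\,\frac{1-\tanh[G(v(t)-u)-C]}2+o(1).
$$

As $G\to\infty$, this implies (6). In turn, (6) gives $|h(t+1)|\le h_*$ and closes the induction.

### 5.4. Constant field

In family I, the local field at a non-deviant site is its strong input plus $h(t)$, up to $\omega$.

Consider the components of the graph of strong bonds, ignoring directions. The component of a typical site is asymptotically a Galton–Watson tree with Poisson offspring of mean at most $2\alpha/\Lambda$. Each edge is independently one-way with probability at most $2(1-\epsilon)$. Its number of edges $Z$ satisfies $\mathbb E Z^2=O(\Lambda^{-1})$ and $\mathbb E[Z;Z\ge2]=O(\Lambda^{-2})$.

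Put $L=\lfloor\gamma g/(4h_*+4)\rfloor$. We discard the sites in three kinds of component.

1. Components with at least two edges, one of them one-way. These sites have density $O((1-\epsilon)\Lambda^{-2})=O(1/(\Lambda g))$.
2. Components with a cycle or with more than $L$ sites. These sites have density $O(g^{-2})$.
3. Purely reciprocal components with at least one edge and an initially negative spin. A spin is initially negative with probability at most $C/g$, so these sites have density $O(1/(\Lambda g))$.

The discarded density is $o(1/g)$. What remains consists of isolated sites, single one-way bonds, and purely reciprocal trees.

Isolated sites have density $1-o(1)$, so (9) gives (a).

The single one-way bonds of strength $gu$ are the $u$-pairs, with the sender as leader. Their density is $(1+o(1))(1-\epsilon)\mu_u/\Lambda=(1+o(1))\mu_u/g$, and their local fields are as stated in (b). At the odd time $t$, non-deviant isolated sites and leaders have decisive positive fields.

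The reciprocal trees are our cells. Take $b_i(s)=-h_*-1$ at even $s$ and $b_i(s)=\gamma g/2$ at odd $s$. By the induction hypothesis, only cells with a deviant site are disturbed, so $\rho(s)\le\omega$ for $s\le t$.

To bound $\pi$, keep the field $\gamma g/2$ at $i$ and lower every other field to $-h_*-1$. In a ferromagnet this can only increase the probability that $\sigma_i=-1$. Comparing each configuration with its global reversal shows that we may take

$$
\pi=e^{-\gamma g+2L(h_*+1)}\le e^{-\gamma g/2}.
$$

We may take $R=h_*+1+3gL$, so $\tau$ does not depend on $\omega$ or $n$. Choose $\omega$ with $L\tau\omega\le g^{-2}$. Lemma 6 bounds the density of negative spins in cells by $o(1/g)$, and (b) follows.

### 5.5. Zero field

In family II a magnetized background takes the place of the external field. Strong bonds are either *$B$-bonds* or *copy bonds*, the latter of strength $4B+Gu\le5B$. As $\lambda\to\infty$ we have $B/g\to1$ and $G/B\to0$. At a non-deviant site, up to $\omega$,

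$$
H_i(t)=(\text{strong input})-B+h(t),
\tag{10}
$$

and the induction hypothesis gives $h(t)=o(B)$.

We write $\tilde O(q^k)$ for $q^k$ times a polynomial in $\lambda$. Neighbours and edges refer to the strong graph with directions ignored. The following is proved in appendix A.

**Lemma 7.** *For $\lambda$ large, whp:*

*(i) every nonempty set $S$ of at most $qN$ sites spans fewer than $2|S|$ edges;*

*(ii) every set of density $s$ is incident to at most $3\lambda\sqrt s\,N$ edges.*

**Step 1: the background stays positive.** We use a core construction of the kind familiar from random graph colouring [17]. Let $S_0$ be the set of initially negative sites, and $D_0$ the set of sites with at most $200$ strong inputs. Both have density $\tilde O(q)$. The set $D_1$ of sites with at least six strong inputs from $S_0\cup D_0$ has density $\tilde O(q^6)$, by local convergence.

Starting from $D_1$, repeatedly add a site with at least three neighbours in the current set, and call the final set $D_2$. If the process reached $3|D_1|$ sites, they would span at least $6|D_1|$ edges, contrary to Lemma 7(i). So $D_2$ has density $\tilde O(q^6)$.

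For $t\ge1$ let $U(t)$ be the set of negative sites outside $D_0\cup D_2$, and put $U(0)=\emptyset$. We claim that $U(t)$ always has density at most $\zeta=e^{-100B}$.

Assume this at time $t$. Then at most $\zeta N/2$ sites have twelve or more neighbours in $U(t)$. Otherwise $w=\lfloor\zeta N/2\rfloor+1$ of them, together with $U(t)$, would form a set of at most $3w$ sites spanning at least $6w$ edges.

Every other site outside $D_0\cup D_2$ has at least $201$ strong inputs, of which at most $5+2+11=18$ are negative. Unless it is deviant, its field is at least

$$
183B-90B-g-1\ge90B .
$$

By (9), with $\omega\le\zeta/8$, the density of $U(t+1)$ is at most $\zeta/2+2\omega+e^{-180B}\le\zeta$. This proves the claim.

**Step 2: discarding rare structures.** Consider the components of the strong graph restricted to $D_0$. We discard $D_2$, together with:

1. components with three or more sites;
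2. two-site components that meet or neighbour $S_0$;
3. the remaining components that meet or neighbour $D_2$.

Each kind has density $\tilde O(q^3)$. For the first two, this is because three sites in a connected set must each meet an independent requirement of probability $\tilde O(q)$. For the third it follows from Lemma 7(ii).

For a two-site component $\{i,j\}$, let $d_i$ and $d_j$ count the $B$-bonds entering $i$ and $j$ from outside. For given $d_i,d_j$, such components have density $O(\lambda^{d_i+d_j+1}q^2)$ if they are joined by a $B$-bond, and $O(\lambda^{d_i+d_j}q^2)$ if they are joined by a copy bond. We discard those for which the exponent of $\lambda$ is at most $5$. Since $1/g$ is of order $\lambda^6q^2$, the total discarded density is $o(1/g)$.

Call a retained component *exceptional* at time $t$ if it contains a deviant site or has a strong input from $U(t)$. By Lemma 7(ii), these have density at most $e^{-40B}$. All outside strong inputs to the other retained components are positive, except that single sites may have inputs from $S_0$ at time $0$.

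**Step 3: single sites.** Sites with no strong input at all have density $q$, up to $\omega$. By (10), their field is $-B+o(B)$ unless they are deviant. So, up to a density $o(1/g)$, they are negative at every time $t\ge1$. We call them *baseline* sites.

Retained single sites whose only strong input is one $B$-bond have density $(1+o(1))p$ and field $h(t)$. All other non-baseline single sites have field at least $B-o(B)$. The two-site components, the discarded sites and the single sites neighbouring $S_0$ have total density $\tilde O(q^2)=o(p)$. Thus (9) gives (a).

At the odd time $t$, the field $h(t)$ is itself decisive and positive. So non-baseline single sites contribute only $o(1/g)$ to the negative density at time $t+1$.

**Step 4: two-site components.** There are three cases. In the first two we ignore components that are exceptional at time $t-1$ or $t$, or in which a spin disobeys a decisive field at one of these updates. They have density $o(1/g)$.

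*A $B$-bond, one-way or reciprocal.* Here $d_i+d_j\ge5$, so we may assume $d_i\ge3$. The field at $i$ is at least $3B-B-B-o(B)$, so $i$ is positive at times $t$ and $t+1$. Unless $j$ is a baseline site, its strong input at time $t$ is then at least $B$, so it is positive at time $t+1$.

*A one-way copy bond from $j$ to $i$.* Here $d_i+d_j\ge6$. If the strong input to $j$ is at least $2B$, then $j$ is positive at times $t$ and $t+1$, and $i$ is positive at time $t+1$.

Otherwise $j$ is a baseline site, or has a single $B$-bond as input and hence field $h$. In either case $d_i\ge5$. If the outside strong input to $i$ is at least $6B$, its field is at least $B-o(B)$, and it is positive.

The only case left is $d_j=1$, $d_i=5$, with no further copy bond entering either site. These are the $u$-pairs, with leader $j$. Their density is

$$
(1+o(1))\,(1-\epsilon)\mu_u\cdot\lambda q\cdot\frac{\lambda^5q}{5!}=(1+o(1))\frac{\mu_u}g .
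$$

The leader has field $h$, so it is positive at time $t+1$. When the leader is negative, the follower has field

$$
5B-(4B+Gu)-B+h(t)=h(t)-Gu .
$$

When the leader is positive, the follower has a decisive positive field.

*A reciprocal copy bond.* These components are our cells, with $L=2$, $b_i=(d_i-1.1)B$ and $R=7B$. By (10), only exceptional cells are disturbed.

The coupling is at least $4B$, and $d_i+d_j\ge6$. Relative to the all-positive state, reversing one spin therefore has Ising weight at most $e^{-5.8B}$, and reversing both has weight at most $e^{-7.6B}$. We may take $\pi=3e^{-5B}$ and $\tau=\lceil e^{30B}\rceil$. Lemma 6 bounds the density of negative spins in cells by

$$
3e^{-5B}+2g^{-2}+2\tau e^{-40B}=o(1/g).
$$

This proves (b), and completes the proof of Proposition 2. ∎

## 6. Discussion

Full symmetry of the graph forces $m(t+2)-m(t)\to0$. Any fixed amount of asymmetry removes this constraint: a suitable distribution of independent bonds then makes the magnetization follow a prescribed map, for all time in the path theory and for exponentially long times in finite systems. The approach to stationarity seen in [1] therefore depends on the bond distribution. For $\epsilon<1$, no convergence theorem for the path equation can cover all bond distributions and all initial magnetizations.

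Near $\epsilon=1$, the relevant control parameter is $(1-\epsilon)\beta\langle|J|\rangle$. When it is small, two-step oscillations have small mean square. In a field, a bounded value suffices for any given map and tolerance.

Our connectivities are large, our initial magnetizations lie in a narrow interval, and the zero-field oscillations have small amplitude. The chaos of Corollary 4(ii) is topological, and we have not shown that it occurs for a set of initial magnetizations of positive measure. It would be interesting to find the smallest connectivity that allows it, and to know whether anything similar survives sequential updating for $0<\epsilon<1$.

## Appendix A. Graph estimates

*Proof of Lemma 5.* Let $a_{ij}$ indicate a weak input from $j$ to $i$, so that $\mathbb Ea_{ij}=n/N$ for $i\ne j$. For fixed $s,\sigma\in\{-1,1\}^N$, the sum

$$
X=\sum_{i\ne j}s_i(a_{ij}-n/N)\sigma_j
$$

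splits into independent centred terms, one for each unordered pair. Each is bounded by $2$ and has variance at most $4n/N$. For $n\ge4$, Bernstein's inequality gives $\mathbb P(X>5\sqrt n\,N)\le e^{-3N}$.

Take a union bound over the $4^N$ choices of $(s,\sigma)$, and include the diagonal terms, which contribute at most $n$. Whp, for every $\sigma$,

$$
\frac1N\sum_i\Big|\frac gn\sum_ja_{ij}\sigma_j-\frac gN\sum_j\sigma_j\Big|\le\frac{6g}{\sqrt n}.
$$

Choose $n$ with $6g/\sqrt n\le\omega^2$ and apply Markov's inequality. ∎

*Proof of Lemma 7.* Pairs are joined in the strong graph independently, with probability at most $3\lambda/N$. The expected number of sets of $k$ sites spanning at least $2k$ edges is at most

$$
\Big(\frac{eN}k\Big)^k\Big(\frac{ek}4\Big)^{2k}\Big(\frac{3\lambda}N\Big)^{2k}\le\Big(\frac{12\lambda^2k}N\Big)^k .
$$

When $12\lambda^2q\le\frac12$, the sum over $1\le k\le qN$ tends to zero. This gives (i).

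The mean square degree converges in probability to $\bar d^{\,2}+\bar d$, where $\bar d=(2-\epsilon)(\lambda+\alpha)$. For large $\lambda$ this is less than $9\lambda^2$, and the Cauchy–Schwarz inequality gives (ii). ∎

## Appendix B. Stability of reciprocal clusters

*Proof of Lemma 6.* Condition on the graph and $\sigma(0)$. On each cell define a comparison process $\tilde\sigma$. It starts with all spins positive and uses the same noise as (1), but its local fields consist of the tree bonds and $b_i(t)$ only. These processes are independent for different cells.

Fix a site $i$, and keep only the variables $\tilde\sigma_j(s)$ for which $s$ has the parity of the distance from $j$ to $i$. They evolve autonomously, by alternate heat-bath updates of the two sublattices for the Ising measure in the lemma. These updates preserve that measure and are monotone, and the process starts from the maximal state. Hence $\mathbb P(\tilde\sigma_i(t)=-1)\le\pi$ at every even $t$.

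Say that a cell is *reset* at time $s$ if $\xi_j(s)<-R$ at all its sites. This has probability at least $(1+e^{2R})^{-L}$, independently for different times and cells. An undisturbed cell that is reset becomes entirely positive in the true process. Moreover, while a cell is undisturbed, the order $\sigma\ge\tilde\sigma$ on it is preserved, because its bonds are positive.

Consequently, $\sigma_i(t)=-1$ requires one of three events:

1. the cell was disturbed during the preceding $\tau$ steps;
2. $\tilde\sigma_i(t)=-1$;
3. $t>\tau$, and the cell was not reset during the preceding $\tau$ steps.

The first accounts for a density of at most $L\sum_{s=t-\tau}^{t-1}\rho(s)$. The number of sites accounted for by the other two is bounded by a sum of independent contributions in $[0,2L]$, one per cell, with mean at most $(\pi+g^{-2})N$. By Hoeffding's inequality, this sum exceeds its mean by $g^{-2}N$ with probability at most $\exp(-N/(2L^2g^4))$. A union bound over $t$ completes the proof. ∎
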